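\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\cut{\mathrm{cut}}
\DeclareMathOperator{\TV}{TV}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Balanced Hypergraph Cuts -- The Exact Relaxation by Merging Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced cuts are a standard criterion for clustering a hypergraph. Hein,
Setzer, Jost and Rangapuram proved that they have an exact continuous
relaxation, and that thresholding a vector loses nothing. The usual proofs
first express the total variation through the cuts of all level sets. In this
paper, we prove the full theorem without such a formula. The only tool is that
an affine function on an interval is smallest at an endpoint.
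\end{abstract}

\section{Introduction}

Clustering by balanced cuts is a hard combinatorial problem, and one usually
replaces it by a continuous one. For graphs, nothing is lost in this step if
the cut is replaced by the total variation \cite{SB10,HB10,HS11}. Hein, Setzer,
Jost and Rangapuram \cite[Theorem 4.1]{HSJR13} established the same for
hypergraphs and for every symmetric, non-negative balancing function. Results
of this type are now available for submodular hypergraphs \cite{LM18,COT23},
for functions of several sets \cite{JZ21} and on measure spaces \cite{Z26}.

The proofs of such results which we know are of two kinds. The first kind
averages over level sets. In \cite{HSJR13}, the Lov\'asz extension of the
hypergraph cut is computed and found to be the total variation, and then a
general theorem on ratios of Lov\'asz extensions \cite[Theorem 1]{BRSH13} is
applied. In its most economical form, this argument proves the co-area formula,
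which writes the total variation as an integral of cuts, writes the denominator
as an integral too, and compares the integrands, cf.\ \cite[Section 4.3]{FT04}.
The second kind, used for graphs with a convex denominator \cite{SB10,BLUB12},
works with the extreme points of the unit ball of the total variation.

In this paper, we use a local step instead. If a vector takes more than two
values, we slide an intermediate value up or down until it meets a neighboring
one. One of the two directions does no harm, and after finitely many steps only
two values are left, which describe a cut. Thus, the cut has to be compared
with the total variation only for two-valued vectors, where the two agree by
inspection. Both ingredients of the proof in \cite{HSJR13} become unnecessary,
and no outside result is used. The direct co-area argument is itself only a few
lines long, so the gain over it is modest. It lies in removing the
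decomposition over level sets and its verification, not in the number of lines.

The ideas behind the step are classical. That a Lov\'asz extension is linear
once the order of the coordinates is fixed goes back to \cite{L83}, and this
property is known to characterize such extensions, see \cite{CCGM10}. Moving to
the better end of a segment is the textbook way to reach a vertex in linear
programming and is the basis of pipage rounding \cite{AS04}. For the Cheeger
cut of a graph, a cell structure of the feasible set is exploited in
\cite{CSZ15}. Our contribution is only to obtain the theorem from this step
alone. Section \ref{sec:TV} contains the definitions and the merging step, and
Section \ref{sec:BHC} the theorem.

\section{Total Variation and the Order of the Vertices}\label{sec:TV}

In Section \ref{sec:def}, we recall the two functionals of the relaxation and
evaluate them on two-valued vectors. In Section \ref{sec:merge}, we show that
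no other vectors have to be considered.

\subsection{Hypergraphs, Cuts and Extensions}\label{sec:def}

Let $H=(V,E,w)$ be a hypergraph with $n$ vertices, non-empty hyperedges
$e\subset V$ of arbitrary size and weights $w_e\geq 0$. For $C\subset V$, we
write $\overline{C}$ for the complement, $\ones_C$ for the indicator vector and
$\cut_H(C,\overline{C})$ for the total weight of the hyperedges which meet both
$C$ and $\overline{C}$. The \emph{level sets} of $f\in\R^V$ are the sets
$C_t=\{i\in V \,|\, f_i>t\}$, $t\in\R$, and its \emph{total variation} is
\begin{equation}\label{eq:TV}
 \TV_H(f)=\sum_{e\in E} w_e\Big(\max_{i\in e} f_i-\min_{j\in e} f_j\Big).
\end{equation}
Here $\TV_H$ is just a name for this expression, which is the numerator in
\cite[Theorem 4.1]{HSJR13}. We do not assume that it is a Lov\'asz extension.

\begin{definition}
Let $\hat S:2^V\to\R$ satisfy $\hat S(\emptyset)=0$. Given $f\in\R^V$, number
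the vertices so that $f_1\leq\dots\leq f_n$. The \textbf{Lov\'asz extension} of
$\hat S$ has at $f$ the value
\begin{equation}\label{eq:S}
 S(f)=\sum_{i=1}^{n-1}\hat S(\{i+1,\dots,n\})\,(f_{i+1}-f_i)+f_1\hat S(V).
\end{equation}
\end{definition}

Note that ties may be broken arbitrarily, since only indices with $f_i<f_{i+1}$
contribute to the sum. From now on, $\hat S$ is non-negative and symmetric,
that is, $\hat S(C)=\hat S(\overline{C})$. Then $\hat S(V)=\hat S(\emptyset)=0$,
so that $S$ is non-negative and vanishes on constant vectors.

If $g$ equals $b$ on $C$ and $a\leq b$ on $\overline{C}$, we have
\begin{equation}\label{eq:two}
 \TV_H(g)=(b-a)\,\cut_H(C,\overline{C}),\qquad S(g)=(b-a)\,\hat S(C).
\end{equation}
Indeed, a hyperedge contributes $w_e(b-a)$ to \eqref{eq:TV} if it is cut and
zero otherwise, and in \eqref{eq:S} only the step from $\overline{C}$ to $C$
contributes.

\subsection{Merging Levels}\label{sec:merge}

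Fix a numbering of the vertices. On the vectors with $f_1\leq\dots\leq f_n$,
both $\TV_H$ and $S$ are given by linear expressions in $f$. For $S$ this is
the definition. For $\TV_H$ it holds because the maximum over a hyperedge is
always attained at its last vertex and the minimum at its first one. This is
all that the following lemma uses.

\begin{lemma}\label{le:merge}
Let $\Phi$ be a linear combination of $\TV_H$ and $S$, and let $f\in\R^V$.
Then, there is a vector $g$ with at most two values such that
$\Phi(g)\leq\Phi(f)$ and every level set of $g$ is a level set of $f$.
\end{lemma}
\begin{proof}
Suppose that $f$ has at least three values, and let $p<q<r$ be consecutive
ones. Replace all entries equal to $q$ by a variable $x\in[p,r]$. A numbering
which sorts $f$ sorts all these vectors. Hence, $\Phi$ is affine in $x$, and at
$x=p$ or at $x=r$ it is at most $\Phi(f)$. At this endpoint two adjacent values
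have merged, so there is one value fewer and no new level set. Repeat until at
most two values are left.
\end{proof}

For example, $(0,1,1,3)$ is replaced by the better one of $(0,0,0,3)$ and
$(0,3,3,3)$.

\section{Exact Relaxation of Balanced Hypergraph Cuts}\label{sec:BHC}

We can now prove \cite[Theorem 4.1]{HSJR13}. As usual, a ratio with denominator
zero is read as $+\infty$, so that it does not compete in a minimum. The
function $\hat S$ need not be submodular and may vanish on proper subsets, and
$H$ need not be connected.

\begin{theorem}[Hein, Setzer, Jost and Rangapuram]\label{th:main}
Let $H=(V,E,w)$ be a finite, weighted hypergraph. Let $\hat S:2^V\to\R$ be
symmetric and non-negative with $\hat S(\emptyset)=0$, and let $S$ be its
Lov\'asz extension. Then,
\begin{equation}\label{eq:exact}
 \min_{f\in\R^V}\frac{\TV_H(f)}{S(f)}
 =\min_{C\subset V}\frac{\cut_H(C,\overline{C})}{\hat S(C)}.
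\end{equation}
Moreover, the level sets $C_t$ of every $f\in\R^V$ satisfy
\begin{equation}\label{eq:thr}
 \min_{t\in\R}\frac{\cut_H(C_t,\overline{C_t})}{\hat S(C_t)}
 \leq\frac{\TV_H(f)}{S(f)}.
\end{equation}
\end{theorem}
\begin{proof}
For \eqref{eq:thr} we may assume $S(f)>0$. Let $\lambda\geq0$ be any real
number not exceeding the left-hand side, and apply Lemma \ref{le:merge} to
$\Phi=\TV_H-\lambda S$. The resulting vector $g$ equals some $b$ on a level set
$C$ of $f$ and some $a\leq b$ on $\overline{C}$. By \eqref{eq:two},
\[
 \TV_H(f)-\lambda S(f)\;\geq\;\Phi(g)
 =(b-a)\big(\cut_H(C,\overline{C})-\lambda\hat S(C)\big)\;\geq\;0,
\]
where the last inequality holds by the choice of $\lambda$, and trivially if
$\hat S(C)=0$. This proves \eqref{eq:thr}. In particular, no $f$ has a ratio
below the right-hand side of \eqref{eq:exact}. By \eqref{eq:two}, this value is
attained at $f=\ones_C$ for an optimal set $C$.
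\end{proof}

Note that the symmetry of $\hat S$ entered only through $\hat S(V)=0$. Note
also that a concave function on an interval is smallest at an endpoint as well.
Thus, the same proof applies if $S$ is replaced by any non-negative convex
function satisfying \eqref{eq:two}. An example is
$\big(\sum_{i<j}(f_i-f_j)^2\big)^{1/2}$ for
$\hat S(C)=(|C||\overline{C}|)^{1/2}$. Convex denominators are also treated in
\cite{HS11,BRSH13}, by means of a separate comparison with the Lov\'asz
extension, see \cite[Lemma 1]{BRSH13}.

Finally, the formula from which the original proof starts
\cite[Proposition 2.2]{HSJR13} was not used above, but it follows from the same
step without any computation.

\begin{proposition}
The functional $\TV_H$ is the Lov\'asz extension of the hypergraph cut.
\end{proposition}
\begin{proof}
Take $\hat S(C)=\cut_H(C,\overline{C})$. By \eqref{eq:two}, $\TV_H-S$ vanishes
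on all vectors with at most two values. Lemma \ref{le:merge}, applied to
$\TV_H-S$ and to $S-\TV_H$, shows that both are non-negative everywhere.
\end{proof}

\end{document}
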